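\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\Visit}{Visit}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\sq}{\sqrt{n\log n}}

\begin{document}
\title{On the Time and Memory Needed for Relevant Subgame Perfect Equilibria
in Reachability Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Time and Memory for Relevant Subgame Perfect Equilibria}
\institute{}
\maketitle

\begin{abstract}
We consider subgame perfect equilibria (SPEs) in quantitative reachability
games, played in turns on an unweighted graph with $n$ vertices. Brihaye,
Bruyère, Goeminne and Thomasset studied the existence of an SPE that respects
cost thresholds, achieves a given social welfare, or is Pareto optimal. These
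three problems are PSPACE-complete, and memory $n^{O(k(k+n))}$ is known to
suffice with $k$ players. We determine the worst-case memory up to a constant
factor in the exponent. It is $2^{\Theta(\sq)}$ for every fixed $k\ge2$, and
$2^{\Theta(n)}$ when $k$ is unrestricted. For every fixed $k\ge2$, we also
solve the three problems in deterministic time $2^{O(\sq)}$, prove that the
Exponential Time Hypothesis excludes time $2^{o(\sq)}$, and show that the
problems are NP-complete.

\keywords{games played on graphs \and quantitative reachability \and subgame
perfect equilibria \and memory bounds \and subexponential algorithms}
\end{abstract}

\section{Introduction}

\emph{Multiplayer games played on graphs} model systems whose components pursue
their own goals. In a \emph{quantitative reachability game}, the players move a
token along the edges of a finite graph, and each of them pays the number of
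steps made before the token enters his target set. The usual notions of
rational behavior are the \emph{Nash equilibrium} (NE) and the \emph{subgame
perfect equilibrium} (SPE). The second one requires rationality after every
history, so that a deviation can only be deterred by a credible threat.

A game may have many equilibria, some of them bad for everyone. Brihaye,
Bruyère, Goeminne and Thomasset~\cite{relevant} therefore ask for a
\emph{relevant} one: an equilibrium whose costs are below given thresholds
(Problem~1), whose social welfare is high enough (Problem~2), or whose cost
profile is Pareto optimal (Problem~3). For SPEs, their main results
\cite[Theorems~5 and~6]{relevant} state that the three problems are
PSPACE-complete, and that a positive instance with $n$ vertices and $k$ players
has a solution with memory
\[
O\bigl(2^{k}\cdot k\cdot n^{(k+1)(k+n)+1}\bigr).
\]
The hardness proofs use a number of players that grows with the input, and the
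memory bound comes with no lower bound. In this paper, we determine the time
needed when the number of players is fixed, and the memory needed both with and
without this restriction.

\subsubsection{Contributions}
The following results hold for SPEs and for each of the three problems. They
are compared with the earlier ones in Table~\ref{tab:sum}.

\emph{(i)} For every fixed $k\ge2$, memory $2^{O(\sq)}$ is sufficient and
memory $2^{\Omega(\sq)}$ is sometimes necessary.
\emph{(ii)} Memory $2^{O(n)}$ is sufficient whatever the number of players, and
memory $2^{\Omega(n)}$ is sometimes necessary.
\emph{(iii)} For every fixed $k\ge2$, the problems are solvable in
deterministic time $2^{O(\sq)}$. They are NP-complete, and they cannot be solved
in time $2^{o(\sq)}$ under the Exponential Time Hypothesis (ETH).

As a complement, we treat games with arbitrarily many players, of whom at most
a fixed number $\kappa\ge2$ own vertices. Problems~1 and~2 for SPEs remain
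NP-complete, and Problem~3 is $\Sigma_2^P$-complete. The last reduction also
applies to NEs, where it matches the upper bound of~\cite{relevant}.

\begin{table}
\caption{Problems 1--3 for SPEs. The lower bound on time assumes ETH.}
\label{tab:sum}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l||c|c|}
\hline
Players & Measure & Known \cite{relevant,spe} & This paper\\ \hline\hline
fixed $k\ge2$ & memory & $2^{O(n\log n)}$ & $2^{\Theta(\sq)}$\\
 & time & exponential & $2^{\Theta(\sq)}$\\
 & class & in PSPACE & NP-complete\\ \hline
unrestricted & memory & $n^{O(k(k+n))}$ & $2^{\Theta(n)}$\\ \hline
\end{tabular}
\end{table}

The outcomes of SPEs are the plays that meet certain deadlines. We show that
the exact deadlines can be as large as $2^{\Omega(n)}$ with only two players,
so the upper bounds for fixed $k$ cannot come from a better estimate of them.
We replace them by smaller deadlines, which have the same residues modulo a
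suitable period and can still be enforced by credible threats.

\subsubsection{Related work}
SPEs always exist in quantitative reachability games~\cite{exist}. Their
constrained existence was shown decidable in~\cite{weak} and PSPACE-complete
in~\cite{spe}. The description of SPE outcomes by a labeling of the extended
game is due to~\cite{spe}. The removal of unnecessary cycles, and the
construction of a finite-memory SPE from a family of lassoes, are taken
from~\cite{relevant}, which adapts the symbolic witnesses of~\cite{boolean}.
Section~\ref{sec:charac} restates these known tools in the form that we need.

Regarding games with few players, the constrained existence of SPEs with
\emph{qualitative} reachability objectives is fixed-parameter
tractable~\cite{boolean}. For NEs in quantitative concurrent games, two players
with bounded edge costs can be handled in polynomial time~\cite{aab}. Our lower
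bounds thus come from the combination of costs and subgame perfection. Social
welfare and Pareto optimality of NEs in concurrent games are studied
in~\cite{bhaduri}.

Regarding techniques, several ingredients come from unary automata. Periods of
strongly connected components and Landau's function govern their
determinization~\cite{chrobak}. The encoding of valuations by residues modulo
primes goes back to~\cite{sm}, and refined encodings of this kind give lower
bounds under ETH~\cite{fk,unary}. Our example with many players uses a copying
argument familiar from generalized reachability games~\cite{fh}.

\subsubsection{Structure of the paper}
Section~\ref{sec:prelim} gives the definitions and the three problems.
Section~\ref{sec:solving} presents the intermediate results and the
constructions, and ends with the main theorems. All proofs are in the
appendices.

\section{Preliminaries and studied problems}\label{sec:prelim}

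\subsubsection{Arena, game and strategies}
A \emph{quantitative reachability game} $\G$, or simply a \emph{game}, has a set
$\Pi=\{1,\dots,k\}$ of players, a directed graph $(V,E)$ in which every vertex
has a successor, a partition $(V_i)_{i\in\Pi}$ of $V$ into possibly empty parts,
target sets $F_i\subseteq V$, and an initial vertex $v_0$. Player~$i$
\emph{owns} the vertices of $V_i$. We write $n=|V|$ and assume $n\ge2$.

A \emph{play} is an infinite path $\rho=\rho_0\rho_1\dots$, and $\rho_{\ge q}$ is
its suffix from position $q$. A \emph{history} is a finite path from the initial
vertex. The length of a path is its number of edges. A \emph{cycle} is a path of
positive length with equal endpoints, not necessarily simple. A \emph{lasso} is
a play $h\ell^\omega$, and its length is that of $h\ell$. A \emph{sink} is a
vertex whose only outgoing edge is a self-loop.

The cost $\Cost_i(\rho)$ is the least $q$ such that $\rho_q\in F_i$, or $\infty$
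if there is none. The set of players with a finite cost is $\Visit(\rho)$. Cost
profiles $(\Cost_i(\rho))_{i\in\Pi}$ are ordered componentwise.

A \emph{strategy} of Player~$i$ chooses a successor after each history ending in
$V_i$. It has \emph{memory} $m$ if it is computed by a deterministic machine
with at most $m$ states, which updates its state on reading each vertex and
chooses a move from its state and the current vertex. A strategy profile has
memory $m$ if each of its strategies does.

\subsubsection{Solution concepts}
The \emph{outcome of a profile $\sigma$ after a history $h$} is the play that
$\sigma$ produces from the last vertex of $h$ once $h$ has been played. For
$h=v_0$, it is just called the \emph{outcome} of $\sigma$. The profile is an NE
if no player can decrease his cost by changing only his own strategy. It is an
SPE if this holds after every history, with costs computed on the whole play,
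history included. Every game has an SPE~\cite[Theorem~2.1]{exist}.

\subsubsection{Extended game}
The \emph{extended game} $\X$ records which players have visited their target
sets. Its vertices, which we call \emph{states}, are pairs $x=(v,I)$ with
$v\in V$ and $I\subseteq\Pi$. We write $I(x)=I$. The initial state is
$x_0=(v_0,\{i\mid v_0\in F_i\})$, and each edge $(v,v')$ gives an edge from
$(v,I)$ to $(v',I\cup\{i\mid v'\in F_i\})$. Only the states reachable from $x_0$
are kept. Their number $N$ is at most $n\,2^{\min(k,n)}$, since $I$ is determined
by the set of visited vertices.

The state $(v,I)$ has the same owner as $v$, and it is a target of Player~$i$ if
$i\in I$. It is \emph{active} if its owner is not in $I$. Plays from $v_0$ in
$\G$ and plays from $x_0$ in $\X$ correspond bijectively and have the same
costs, so we identify them. Memory always refers to machines that read vertices
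of $\G$.

Along a path of $\X$, the set $I$ only grows, and it can grow only on entering a
vertex of $\G$ that is new to the path. This gives three facts that we use
throughout.
\begin{itemize}
\item Along a path, $I$ changes at most $\min(k,n-1)$ times. So a path has at
most $n^2$ distinct states.
\item On a strongly connected set of states, $I$ is constant. So such a set has
at most $n$ states.
\item Every path of length $n^2$ has a factor that is a simple cycle, of length
at most $n$.
\end{itemize}

\subsubsection{Studied problems}
The following problems come from~\cite{relevant}. Unless NEs are mentioned, we
consider them for SPEs.

\begin{problem}[Threshold]
Given a game and $y\in(\mathbb N\cup\{\infty\})^k$, is there an SPE whose outcome
has cost profile at most $y$?
\end{problem}

\begin{problem}[Social welfare]
Given a game and $r,c\in\mathbb N$, is there an SPE whose outcome $\rho$
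satisfies either $|\Visit(\rho)|>r$, or $|\Visit(\rho)|=r$ and
$\sum_{i\in\Visit(\rho)}\Cost_i(\rho)\le c$?
\end{problem}

\begin{problem}[Pareto optimality]
Given a game, is there an SPE whose outcome has a cost profile that is minimal
among those of all plays from $v_0$?
\end{problem}

Such an SPE is a \emph{solution} of the instance. We use ETH through the
following consequence~\cite{ipz}: satisfiability of 3-CNF formulas with at most
$\nu$ variables and at most $\nu$ clauses is not decidable in time $2^{o(\nu)}$.

\section{Solving decision problems}\label{sec:solving}

Section~\ref{sec:charac} recalls how labelings describe SPEs. Our main technical
step, in Section~\ref{sec:small}, shows that labelings with small values are
sufficient. We derive the algorithms in Section~\ref{sec:algo}, build hard
instances in Section~\ref{sec:hard}, and collect the results in
Section~\ref{sec:results}.

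\subsection{Consistent plays and characterization}\label{sec:charac}

A \emph{labeling} $\lambda$ maps the states of $\X$ to $\mathbb N\cup\{\infty\}$,
with value $0$ on inactive states. A label is a deadline for the owner of the
state.

\begin{definition}
A play $\rho$ of $\X$ is \emph{$\lambda$-consistent} if
$\Cost_i(\rho_{\ge q})\le\lambda(\rho_q)$ for every position $q$, where $i$ is
the owner of $\rho_q$.

Let $(x,x')$ be an edge of $\X$, and let $i$ be the owner of $x$. A
\emph{$\lambda$-punishment} for this edge is a $\lambda$-consistent play $\pi$
from $x'$ such that $1+\Cost_i(\pi)\ge\lambda(x)$. The labeling $\lambda$ is
\emph{self-enforcing} if every edge has a $\lambda$-punishment.
\end{definition}

We call $\Cost_i(\rho_{\ge q})$ the \emph{remaining cost} at position $q$. The
next two statements are variants of results of~\cite{relevant,spe}.

\begin{lemma}\label{lem:lasso}
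Let $\rho$ be a $\lambda$-consistent play.
\begin{enumerate}
\item Deleting a cycle from $\rho$ gives a $\lambda$-consistent play.
\item For each $T\in\mathbb N$, there is a $\lambda$-consistent lasso $\rho'$ of
length at most $T+2n^2$ that agrees with $\rho$ up to position $T$ and satisfies
$\Visit(\rho')=\Visit(\rho)$. Its costs are at most those of $\rho$, and its
finite costs are less than $T+n^2$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:charac}
\begin{enumerate}
\item If $\lambda$ is self-enforcing, every $\lambda$-consistent play $\rho$ from
$x_0$ is the outcome of an SPE. If moreover the finite values of $\lambda$ are
at most $B$ and $\rho$ is a lasso of length at most $2n^2$, this SPE can be
chosen with memory $O(Nn(B+n^2))$.
\item There is a greatest self-enforcing labeling $\lambda^*$. The outcome of
any SPE after any history is $\lambda^*$-consistent.
\item The maximum $M_i(x)$ of $\Cost_i$ over the $\lambda^*$-consistent plays
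from $x$ exists for every state $x$ and every player $i$. If $x$ is active and
owned by Player~$i$, then
\begin{equation}\label{eq:fix}
\lambda^*(x)=M_i(x)=1+\min\{M_i(x')\mid x'\text{ is a successor of }x\}.
\end{equation}
\end{enumerate}
\end{proposition}

\subsection{Sufficiency of small labels}\label{sec:small}

We want to decrease the large finite labels of a self-enforcing labeling. A
punishment then has to be shortened enough to meet the new deadlines, while
remaining long enough to deter the deviation. So we need to shorten plays by an
\emph{exact} amount. We first identify a period whose multiples are possible
amounts.

Let $\lambda$ be a labeling. For $W\subseteq\Pi$ and $\theta\in\mathbb N$, let
$\X[W,\theta]$ be the subgraph of $\X$ induced by the states $y$ such that
\[
y\text{ is inactive},\quad\text{or }\lambda(y)=\infty,\quad
\text{or the owner of $y$ is in $W$ and }\lambda(y)\ge\theta .
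\]
These states are harmless at a point of a play from which all players of $W$
reach their targets within $\theta$ steps. By a \emph{component} we mean a
strongly connected component that contains a cycle. Its \emph{period} is the gcd
of the lengths of its cycles. Let $P_\lambda$ be the lcm of the periods of all
components of all graphs $\X[W,\theta]$.

Landau's function $g(m)$ is the largest lcm of positive integers with sum at
most $m$. It satisfies $\ln g(m)\sim\sqrt{m\ln m}$~\cite{landau}.

\begin{lemma}\label{lem:period}
For every labeling $\lambda$, we have $P_\lambda\le g(4^kn)$.
\end{lemma}

We use two choices of parameters $(P,D,K)$. In both, $D=N(P+n^2)+5n^3$.
\begin{align*}
\text{(a)}\quad &P=\lcm(1,\dots,n), & K&=2D+n^3P;\\
\text{(b)}\quad &P=P_\lambda, & K&=2(n+2)^{k+1}D.
\end{align*}
Choice (a) serves for arbitrary $k$, and choice (b) for fixed $k$.

\begin{lemma}[Exact shortening]\label{lem:short}
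Let $\lambda$ be a labeling, and let $(P,D,K)$ be given by (a) or (b). Let $\pi$
be a $\lambda$-consistent play whose finite costs are less than $T+n^2$. Let $s$
be a positive multiple of $P$ such that $T-s\ge K$. Then the factor
$\pi_D\dots\pi_{T-D}$ can be replaced by a path with the same endpoints, shorter
by exactly $s$, so that the resulting play is $\lambda$-consistent.
\end{lemma}

We now sort the finite labels above $K$ and reduce modulo $P$ the gaps between
consecutive ones, keeping a margin of $n^2$ in each gap that is reduced.
Lemma~\ref{lem:short} provides the new punishments.

\begin{proposition}[Compression]\label{prop:compress}
Let $\lambda$ be self-enforcing, and let $(P,D,K)$ be given by (a) or (b). There
is a self-enforcing labeling $\mu\ge\min(\lambda,K)$ whose finite values are at
most $K+D$.
\end{proposition}

Call a lasso \emph{short} if its length is at most $2n^2$ and its finite costs
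are less than $n^2$.

\begin{corollary}\label{cor:small}
\begin{enumerate}
\item Every positive instance of Problem 1, 2 or 3 has a solution whose outcome
is a short lasso.
\item Every game has a self-enforcing labeling $\mu_0$ such that each short lasso
that is an SPE outcome is $\mu_0$-consistent, and whose finite values are at most
some $B=2^{O(n)}$. The hidden constant is independent of $k$. For fixed $k$, one
can take $B=2^{O(\sq)}$.
\end{enumerate}
\end{corollary}

\subsection{Algorithms}\label{sec:algo}

Our deterministic algorithm works with labels in $\{0,\dots,B,\infty\}$. It
starts with label $\infty$ on all active states, and lowers a label whenever an
outgoing edge has no punishment. It need not find $\lambda^*$, but it never goes
below $\mu_0$, which is enough by Corollary~\ref{cor:small}.

\begin{proposition}\label{prop:det}
For fixed $k$, Problems 1, 2 and 3 can be solved deterministically in time
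$2^{O(\sq)}$, in addition to the time for reading the input.
\end{proposition}

Our nondeterministic algorithm guesses the labels in binary. The punishments may
be too long to write down, so it guesses only the first position of each state
in them.

\begin{proposition}\label{prop:np}
For fixed $k$, Problems 1, 2 and 3 belong to NP.
\end{proposition}

\subsection{Hard instances}\label{sec:hard}

The three problems ask for low costs, but the difficulty lies in finding a
credible threat of a high cost. The next lemma lets us concentrate on the latter
question.

\begin{lemma}\label{lem:wrap}
Let $\HH$ be a game with $k\ge2$ players, and let $c\ge2$. By adding $O(c)$
vertices to $\HH$, one obtains, in time polynomial in $c$ and the size of $\HH$,
a $k$-player instance of each of Problems 1, 2 and 3 with the following
properties. The instance is positive if and only if $\HH$ has an SPE in which
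Player~2 pays at least $c$. If it has a solution with memory $m$, then $\HH$ has
such an SPE with memory $m$.
\end{lemma}

\subsubsection{Large finite labels}
We first build a two-player gadget. It has three sinks: $\top$ is a target of
both players, and $\top_i$ is a target of Player~$i$ only, for $i=1,2$. A vertex
$g^1_0=g^2_0$ starts a non-branching path of length $3$ to $\top$. For each
$i\in\{1,2\}$, with $j=3-i$, and each level $t\ge1$ up to a chosen height, we add
the following vertices.
\[
\begin{array}{c|c|l}
\ \text{vertex}\ &\ \text{owner}\ &\ \text{successors}\\ \hline
g^i_t & j & \ g^j_{t-1},\ w^i_t\\
w^i_t & j & \ w^i_t,\ h^i_t\\
h^i_t & i & \ g^i_{t-1},\ e^i,\ f^i\\
e^i & j & \ e^i,\ \top_i\\
f^i & j & \ f^i,\ \top_i
\end{array}
\]
The vertex $e^i$ belongs to $F_j$, and there are no further targets. Here and
below, unspecified owners are arbitrary. In our two-player constructions, each
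vertex other than a sink occurs in at most one state of $\X$, and we give that
state the same name.

From $g^i_t$, a play can use up a deadline of Player~$j$ by waiting in $w^i_t$,
and then a deadline of Player~$i$ by waiting in $e^i$. So each level doubles the
labels.

\begin{lemma}\label{lem:double}
Let $L_t=2^{t+2}-1$. In a two-player game in which the vertices $g^i_t$ can only
be reached before any target is visited, we have $M_i(g^i_t)=L_t$ and
$M_{3-i}(g^i_t)\le L_t$ for each reachable $g^i_t$.
\end{lemma}

\subsubsection{Congruence systems}
A \emph{congruence system} $S$ consists of distinct primes $p_1,\dots,p_q$ and
nonempty sets $C_1,\dots,C_m$ of pairs $(p,a)$, where $p$ is one of these primes
and $0\le a<p$. An integer $z\ge1$ \emph{satisfies} $C_r$ if $z\equiv a\pmod p$
for some $(p,a)\in C_r$. It satisfies $S$ if it satisfies every $C_r$. We put
$Q=p_1\cdots p_q$.

The two-player game $\HH_S$ contains the above gadget, up to the least level $t$
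such that $L_t\ge3Q+1$. For each prime $p$ of $S$, it has vertices
$\langle p,c\rangle$ of Player~1, for $c\in\mathbb Z/3p\mathbb Z$, with edges
$\langle p,c\rangle\to\langle p,c-1\rangle$ and one exit
$\langle p,1\rangle\to\top$. It has a vertex $o$ whose only successor is $\top$.
Finally, it has the following vertices for $1\le r\le m$.
\[
\begin{array}{c|c|l}
\ \text{vertex}\ &\ \text{owner}\ &\ \text{successors}\\ \hline
u_r & 2 & \ b_1,\dots,b_m,\ d_r,\ g^2_t\\
b_r & 1 & \ u_r,\ o\\
d_r & 1 & \ \langle p,3a-2\rangle\text{ for each }(p,a)\in C_r
\end{array}
\]
The vertices $d_r$ are added to $F_1$, and the initial vertex is $u_1$. The game
has $O(m+p_1+\dots+p_q)$ vertices.

By moving to $b_r$, Player~2 asks for a punishment whose length satisfies $C_r$.
The gadget bounds his cost, so there is a history after which his cost from a
vertex $u_r$ is largest. After that history, all $m$ punishments must encode the
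same integer.

\begin{proposition}\label{prop:cong}
The game $\HH_S$ has an SPE in which Player~2 pays at least $4$ if and only if
$S$ is satisfiable. In every such SPE, Player~1 needs memory at least $z_0/n$,
where $z_0$ is the least positive integer satisfying $S$ and $n$ is the number of
vertices of $\HH_S$.
\end{proposition}

\subsection{Results}\label{sec:results}

In statements about a fixed $k$, the hidden constants may depend on $k$.

\begin{theorem}[Complexity]\label{thm:time}
Fix $k\ge2$. For SPEs in quantitative reachability games with $k$ players and $n$
vertices, each of Problems 1, 2 and 3
\begin{itemize}
\item is solvable in deterministic time $2^{O(\sq)}$, in addition to the time for
reading the input;
\item is not solvable in deterministic time $2^{o(\sq)}$, unless ETH fails;
\item is NP-complete.
\end{itemize}
\end{theorem}

\begin{theorem}[Memory]\label{thm:memory}
The following holds for each of Problems 1, 2 and 3, for SPEs in quantitative
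reachability games.
\begin{itemize}
\item Fix $k\ge2$. Every positive instance with $k$ players and $n$ vertices has
a solution with memory $2^{O(\sq)}$. For all large $n$, there is a positive
instance with $k$ players and at most $n$ vertices in which every solution needs
memory $2^{\Omega(\sq)}$.
\item Every positive instance with $n$ vertices and any number of players has a
solution with memory $2^{O(n)}$. For all large $n$, there is a positive instance
with at most $n$ vertices and at most $n$ players in which every solution needs
memory $2^{\Omega(n)}$.
\end{itemize}
\end{theorem}

A player who owns no vertex has no influence on the set of SPEs, but he has an
influence on which of them are relevant.

\begin{theorem}\label{thm:passive}
Fix $\kappa\ge2$. Consider games with any number of players, of whom at most
$\kappa$ own a vertex. For SPEs, Problems 1 and 2 are NP-complete. For both SPEs
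and NEs, Problem 3 is $\Sigma_2^P$-complete.
\end{theorem}

\appendix

\section{Complements to Section~\ref{sec:charac}}

\subsection{Proof of Lemma~\ref{lem:lasso}}

\begin{proof}
The set $I$ is constant on a cycle. So deleting a cycle preserves $\Visit$, and
it increases no player's cost from any surviving position. This proves the first
item.

For the second, choose $T'\ge T$ such that $I(\rho_{T'})=\Visit(\rho)$. Delete
cycles from $\rho_T\dots\rho_{T'}$ until this factor has no repeated state. Its
length is then less than $n^2$. Continue along $\rho_{\ge T'}$ until a state of
this suffix repeats, which takes at most $n$ steps, and repeat the resulting
cycle forever. An active state of $\rho_{\ge T'}$ has infinite remaining cost in
$\rho$, hence label $\infty$. So the last operation also preserves consistency.
\qed
\end{proof}

\begin{remark}\label{rem:pun}
Suppose that the finite values of $\lambda$ are at most $B$ and that an edge
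$(x,x')$ has a $\lambda$-punishment. Then it has one that is a lasso of length at
most $B+2n^2$, with finite costs less than $B+n^2$. Indeed, apply
Lemma~\ref{lem:lasso} with $T=\lambda(x)-1$ if $1\le\lambda(x)<\infty$, and with
$T=0$ otherwise.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:charac}}

\begin{proof}
\emph{Item 1.} Choose a punishment $\pi_{x,x'}$ for every edge. The players start
by following $\rho$. Whenever an edge $(x,x')$ is taken that departs from the
play currently followed, they switch to $\pi_{x,x'}$. After every history, the
outcome is a suffix of a $\lambda$-consistent play, so it is
$\lambda$-consistent.

Suppose that Player~$i$ has a profitable deviation after some history. With it,
he reaches his target after finitely many further departures. Take a profitable
deviation with the fewest departures before the target, and let $(x,x')$ be the
last one. From $x$, he pays $1+\Cost_i(\pi_{x,x'})\ge\lambda(x)$. By conforming
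from $x$ on, he would pay at most $\lambda(x)$. So the last departure can be
dropped, a contradiction. The profile is therefore an SPE.

For the memory bound, choose the punishments as in Remark~\ref{rem:pun}. The
machine stores the current lasso and the position in it. This determines the
current state of $\X$, so the update can be made from the next vertex of $\G$.
There are at most $Nn+1$ lassoes, each of length at most $B+2n^2$.

\emph{Item 2.} We first note that, for any labeling $\lambda$, the function
$\Cost_i$ has a maximum on the $\lambda$-consistent plays from a given state,
provided that there is such a play. This is clear unless it takes arbitrarily
large finite values. In that case, K\"onig's lemma gives a play with
$\Cost_i=\infty$, each prefix of which extends to a consistent play. This play is
consistent, because a missed deadline is visible on a finite prefix.

Let $\sigma$ be an SPE. For a state $x$ of Player~$i$, let $\lambda_\sigma(x)$ be
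the supremum of $\Cost_i$ over the outcomes of $\sigma$ after histories ending in
$x$. The outcomes of $\sigma$ after all histories are
$\lambda_\sigma$-consistent. Let $(x,x')$ be an edge and let $h$ end in $x$. As
$\sigma$ is an SPE, the outcome after $h$ costs Player~$i$ at most one more than
the outcome after $hx'$. Hence a $\lambda_\sigma$-consistent play from $x'$ that
maximizes $\Cost_i$ is a punishment. So $\lambda_\sigma$ is self-enforcing.

Since an SPE exists, there is a self-enforcing labeling. Let $\lambda^*$ be the
pointwise supremum of all of them. If $\lambda$ is self-enforcing, its
punishments are $\lambda^*$-consistent. So $1+M_i(x')\ge\lambda(x)$ for each edge
$(x,x')$ leaving a state of Player~$i$. Taking the supremum over $\lambda$ shows
that $\lambda^*$ is self-enforcing. Moreover $\lambda^*\ge\lambda_\sigma$ for
every SPE $\sigma$.

\emph{Item 3.} By item 2 there is a $\lambda^*$-consistent play from every state,
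so the maxima exist. Define $\lambda'$ on active states by the right-hand side
of~\eqref{eq:fix}. We have just seen that $\lambda'\ge\lambda^*$. The plays
attaining the values $M_i(x')$ are thus $\lambda'$-punishments. So $\lambda'$ is
self-enforcing and equals $\lambda^*$. Finally, $M_i(x)\le\lambda^*(x)$ by
consistency. Equality is attained by $x\pi$, where $x'$ attains the minimum
in~\eqref{eq:fix} and $\pi$ attains $M_i(x')$.
\qed
\end{proof}

\section{Complements to Section~\ref{sec:small}}

\subsection{Proof of Lemma~\ref{lem:period}}

\begin{proof}
Fix $W$. As $\theta$ grows, the graphs $\X[W,\theta]$ form a decreasing chain of
induced subgraphs. So any two of their components are disjoint or nested. If
$C\subseteq C'$, the period of $C'$ divides that of $C$. Hence only the
inclusion-minimal components matter for the lcm. They are pairwise disjoint, and
a period is at most the size of its component, so their periods sum to at most
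$N$. Taking all $W$ together, $P_\lambda$ is the lcm of integers whose sum is at
most $2^kN\le4^kn$.
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:short}}

We need two standard facts about cycles.

\begin{lemma}\label{lem:cycles}
\begin{enumerate}
\item Let $1\le d\le n$. From any path of $\X$ of length at least $n^3$, one can
delete cycles whose total length is a positive multiple of $d$ and is at most
$n^2$.
\item Let $C$ be a component of period $d$ of a subgraph of $\X$, and let
$y\in C$. Every multiple of $d$ that is at least $2n^2$ is the length of a cycle
from $y$ to $y$ in $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, take $d$ consecutive factors of length $n^2$ and a simple
cycle in each. Among $d$ integers, some nonempty subfamily has a sum divisible by
$d$. Here that sum is at most $dn\le n^2$.

For the second, $C$ has at most $n$ states, so some cycle $\gamma$ from $y$ of
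length at most $n^2$ visits all of $C$. Its length is a multiple of $d$. The
lengths of the simple cycles of $C$ are at most $n$ and have gcd $d$. Schur's
bound~\cite{brauer} says that, for positive integers $a_1\le\dots\le a_r$ with
gcd $1$, every integer that is at least $(a_1-1)(a_r-1)$ is a nonnegative integer
combination of them. So every multiple of $d$ that is at least $n^2$ is a sum of
lengths of simple cycles of $C$. Insert suitable simple cycles into $\gamma$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:short}]
\emph{Choice (a).} The desired length $T-2D-s$ of the factor is at least $n^3P$.
As long as the factor is longer than desired, take $nP$ consecutive pieces of
length $n^2$ in it, and a simple cycle in each piece. At least $P$ of these
cycles have the same length $c\le n$. Deleting $P/c$ of them shortens the factor
by exactly $P$. Do this $s/P$ times. Consistency is preserved by
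Lemma~\ref{lem:lasso}.

\smallskip
\emph{Choice (b).} We delete slightly too much, and then correct the length by
inserting a cycle at a place where this is harmless.

\smallskip\noindent\textbf{Step 1: a long factor on which $I$ is constant.}
Put $\delta_a=(n+2)^aD$. Since $T\ge K=2\delta_{k+1}$, the $k+1$ intervals
$[T-\delta_{a+1},T-\delta_a]$, for $0\le a\le k$, lie in $[D,T-D]$. The
corresponding factors of $\pi$ share no edge, and $I$ changes at most $k$ times.
So $I$ is constant on one of these intervals. Write it as
\[
[\alpha,\beta]=[T-(n+2)\delta,\ T-\delta],\qquad\text{where }\delta\ge D\ge5n^3 .
\]
At most $n$ distinct states occur at these positions.

\smallskip\noindent\textbf{Step 2: the place of the insertion.}
Put $e=\delta+n^2$, and consider the $n+1$ windows
\[
[\alpha+a(e+n),\ \alpha+a(e+n)+n],\qquad 0\le a\le n .
\]
The last one ends at position $\beta-\delta+n^3+n^2+n$. As $\delta\ge5n^3$ and
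$n\ge2$, this is at most $\beta-(n^3+3n^2)$. Each window has $n+1$ positions, so
it contains a cycle. Two of these $n+1$ cycles start at the same state $y$. Let
$\gamma$ be the earlier one, and let $p$ be the position at which the later one
starts. Then
\[
\pi_p=y,\qquad \beta-p\ge n^3+3n^2,\qquad
q\le p-e\ \text{ for each position $q$ of $\gamma$}.
\]

Let $W=\Visit(\pi)$ and $\theta=T+n^2-p$. We claim that $\gamma$ lies in
$\X[W,\theta]$. Let $q$ be a position of $\gamma$ such that $\pi_q$ is active and
has a finite label, and let $j$ be its owner. By consistency, $j\in W$. Since $I$
is constant on $[\alpha,\beta]$, we have $\Cost_j(\pi)>\beta$. Hence
\[
\lambda(\pi_q)>\beta-q\ge\beta-p+e=\theta ,
\]
which proves the claim. So $y$ belongs to a component $C$ of $\X[W,\theta]$. Its
period $d$ is at most $n$. It divides $P=P_\lambda$, and therefore $s$.

\smallskip\noindent\textbf{Step 3: deletions.}
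Cut the factor into three pieces, with positions $[D,p]$, $[p,\beta]$ and
$[\beta,T-D]$. A \emph{round} applies the first item of Lemma~\ref{lem:cycles} to
one piece, which preserves the endpoints of that piece. We use the middle piece
if its current length is at least $n^3$, and otherwise any piece of length at
least $n^3$. We stop as soon as the total deleted length is at least $s+2n^2$.
Until then, the three pieces have total length more than
\[
T-2D-s-2n^2\ge K-2D-2n^2\ge3n^3,
\]
so a round is always possible.

At the end, the deleted length is $s+m$, where $2n^2\le m<3n^2$ and $d$ divides
$m$. The middle piece has lost at least $m$ edges. Indeed, either all rounds were
applied to it, or its length has dropped from at least $n^3+3n^2$ to less than
$n^3$.

\smallskip\noindent\textbf{Step 4: insertion.}
By the second item of Lemma~\ref{lem:cycles}, $C$ has a cycle of length $m$ from
$y$ to $y$. Insert it at the beginning of the middle piece. The whole factor is
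now shorter by exactly $s$. The middle piece, inserted cycle included, is no
longer than it was in $\pi$, and $I$ is still constant on it.

It remains to check consistency. Consider an occurrence, in the new play, of an
active state $z$ with a finite label, and let $j$ be its owner.

Suppose that this occurrence is on the inserted cycle. Then $j\in W$ and
$\lambda(z)\ge\theta$, by definition of $\X[W,\theta]$. As $j\notin I(y)$,
Player~$j$ first visits his target after the middle piece. So his remaining cost
is at most $\Cost_j(\pi)-p$, which is less than $\theta$.

Otherwise, the occurrence is inherited from $\pi$. As $I$ is constant on the
middle piece, the path from this occurrence to the first target of Player~$j$
either uses no inserted edge or contains the whole middle piece. In both cases,
it is no longer than it was in $\pi$. So the deadline $\lambda(z)$ is met.
\qed
\end{proof}

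\subsection{Proof of Proposition~\ref{prop:compress}}

\begin{proof}
Let $a_1<\dots<a_l$ be the finite values of $\lambda$ that exceed $K$, so that
$l\le N$. Put $a_0=b_0=K$. For $t\ge1$, obtain $b_t-b_{t-1}$ from $a_t-a_{t-1}$
by subtracting $P$ as long as the result is at least $n^2$. Thus
$1\le b_t-b_{t-1}<P+n^2$, and $b_t-b_{t-1}\ge n^2$ if anything was subtracted.

Define $\mu(x)=b_t$ if $\lambda(x)=a_t$ for some $t\ge1$, and $\mu(x)=\lambda(x)$
otherwise. Then $\mu\ge\min(\lambda,K)$. For a state $x$ with a finite label, put
$s(x)=\lambda(x)-\mu(x)$. This is a nonnegative multiple of $P$, and it is
nondecreasing as a function of $\lambda(x)$. For all states $x,y$ with finite
labels, we have
\begin{align}
\mu(x)+n^2&\le K+D,\label{eq:top}\\
\mu(y)&\ge\min\{\lambda(y)-s(x),\ \mu(x)+n^2\}.\label{eq:gap}
\end{align}
Inequality~\eqref{eq:top} holds because $\mu(x)\le K+N(P+n^2)$.
For~\eqref{eq:gap}, if $s(y)\le s(x)$, then $\mu(y)\ge\lambda(y)-s(x)$. If
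$s(y)>s(x)$, then some gap between $\lambda(x)$ and $\lambda(y)$ was reduced, so
$\mu(y)\ge\mu(x)+n^2$.

Let $(x,x')$ be an edge, let $i$ own $x$, and let $\pi$ be a $\lambda$-punishment
for this edge. We construct a $\mu$-punishment.

Suppose first that $\lambda(x)\in\{0,\infty\}$. Apply Lemma~\ref{lem:lasso} with
$T=0$. The result is still a $\lambda$-punishment, and its finite costs are less
than $n^2\le K$. As $\mu\ge\min(\lambda,K)$ and infinite labels are unchanged, it
is $\mu$-consistent. So it is a $\mu$-punishment.

Suppose now that $1\le\lambda(x)<\infty$. Put $T=\lambda(x)-1$ and $s=s(x)$. By
Lemma~\ref{lem:lasso}, we may assume that the finite costs of $\pi$ are less than
$T+n^2$, while still $\Cost_i(\pi)\ge T$. If $s=0$, let $\pi'=\pi$. If $s>0$,
then $T-s=\mu(x)-1\ge K$, and we let $\pi'$ be the play given by
Lemma~\ref{lem:short}. In that case, $\pi'$ agrees with $\pi$ up to position $D$,
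and
\[
\pi'_{\ge T-s-D}=\pi_{\ge T-D}.
\]
Recall that the states record which targets have been visited. So in both cases,
$\pi'$ is a $\lambda$-consistent play from $x'$ with
$\Cost_i(\pi')\ge T-s=\mu(x)-1$, and its finite costs are less than $\mu(x)+n^2$.

We show that $\pi'$ is $\mu$-consistent. Let $y=\pi'_q$ be an active state with a
finite label, let $j$ be its owner, and put $t=\Cost_j(\pi')$. We know that
$t-q\le\lambda(y)$, and we must prove $t-q\le\mu(y)$. If $t-q\le K$, this follows
from $\mu\ge\min(\lambda,K)$.

Assume $t-q>K$. Since $t-q<\mu(x)+n^2$, it is enough by~\eqref{eq:gap} to prove
$t-q\le\lambda(y)-s$. This is immediate if $s=0$. If $s>0$,
inequality~\eqref{eq:top} gives
\[
q<t-K<\mu(x)+n^2-K\le D
\qquad\text{and}\qquad
t>K\ge\mu(x)-D>T-s-D .
\]
So position $q$ lies in the common prefix of $\pi'$ and $\pi$, and positions
$t-1$ and $t$ of $\pi'$ lie in their common suffix. Hence $\pi_q=y$ and
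$\Cost_j(\pi)=t+s$. The $\lambda$-consistency of $\pi$ gives
$t+s-q\le\lambda(y)$, as required.
\qed
\end{proof}

\subsection{Proof of Corollary~\ref{cor:small}}

\begin{proof}
The outcome of a solution is $\lambda^*$-consistent. Lemma~\ref{lem:lasso} with
$T=0$ turns it into a short $\lambda^*$-consistent lasso, which is an SPE outcome
by Proposition~\ref{prop:charac}. The same players visit their targets and no
cost increases, so the requirements of Problems 1 and 2 are preserved. For
Problem~3, the cost profile is unchanged by minimality.

For the second item, let $\mu_0$ be the labeling constructed from $\lambda^*$ in
the proof of Proposition~\ref{prop:compress}, and let $B=K+D$. This labeling
keeps the infinite labels and satisfies $\mu_0\ge\min(\lambda^*,K)$, with
$K\ge n^2$. So every short $\lambda^*$-consistent lasso is $\mu_0$-consistent.

With choice (a), we have $N\le n2^n$, and $P=2^{O(n)}$ by Chebyshev's estimates.
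So $B=2^{O(n)}$. With choice (b) and $k$ fixed, $B$ is at most $P_{\lambda^*}$
times a polynomial in $n$. Lemma~\ref{lem:period} and Landau's estimate give
$B=2^{O(\sq)}$.
\qed
\end{proof}

\section{Complements to Section~\ref{sec:algo}}

\begin{lemma}\label{lem:list}
Fix $k$. Given a labeling $\lambda$, a state $x$ and an integer $H$, one can list
the cost profiles of the $\lambda$-consistent plays from $x$ whose finite costs
are at most $H$, in time polynomial in $H$ and the input size. Moreover, the
Pareto optimal cost profiles of the game can be listed in polynomial time.
\end{lemma}

\begin{proof}
We test each of the $(H+2)^k$ candidate profiles $c$. Consider the pairs $(y,t)$,
with $y$ a state and $0\le t\le H$, such that $I(y)=\{i\mid c_i\le t\}$ and, if
$y$ is active with owner $j$, also $c_j-t\le\lambda(y)$. Among these pairs, put
an edge from $(y,t)$ to $(y',\min(t+1,H))$ whenever $(y,y')$ is an edge of $\X$.
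At $t=H$, the owner $j$ of an active state has $c_j=\infty$, so stopping the
clock loses no information. The infinite paths from $(x,0)$ are thus exactly the
$\lambda$-consistent plays from $x$ with profile $c$. It suffices to test whether
a cycle is reachable.

For the last claim, use label $\infty$ on all active states, $x=x_0$ and
$H=n^2$. By Lemma~\ref{lem:lasso}, the profile of every play from $x_0$ is at
least some listed profile. So the minimal listed profiles are the Pareto optimal
ones.
\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:det}}

\begin{proof}
Let $\mu_0$ be as in Corollary~\ref{cor:small}, and take
$B=2^{\lceil c_k\sq\rceil}$, where the constant $c_k$ is large enough for that
corollary. Start with $\mu=\infty$ on all active states. While some edge $(x,x')$
has no $\mu$-punishment, replace $\mu(x)$ by its predecessor in the ordered set
$\{0,\dots,B,\infty\}$. By Remark~\ref{rem:pun}, the existence of a punishment
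can be tested with Lemma~\ref{lem:list} for $H=B+n^2$.

The inequality $\mu\ge\mu_0$ is an invariant. Indeed, if it holds and
$\mu(x)=\mu_0(x)$, then the $\mu_0$-punishments for the edges leaving $x$ are
also $\mu$-punishments, so $\mu(x)$ is not lowered. In particular, a label $0$ is
never lowered. After at most $N(B+1)$ iterations, we obtain a self-enforcing
labeling $\mu\ge\mu_0$.

Now list the profiles of the $\mu$-consistent plays from $x_0$ with finite costs
at most $n^2$. By Proposition~\ref{prop:charac}, each of them is the profile of
an SPE. By Corollary~\ref{cor:small}, the list contains the profile of a solution
if there is one. We check the requirement of the problem on each listed profile,
using Lemma~\ref{lem:list} for Problem~3. The total time is polynomial in $B$ and
$n$.
\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:np}}

\begin{proof}
The game $\X$ has polynomial size. We guess a short lasso from $x_0$ and a
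labeling $\mu$ whose finite values have $O(n)$ bits. We check that the lasso is
$\mu$-consistent and meets the requirement of the problem, using
Lemma~\ref{lem:list} for Problem~3. By Proposition~\ref{prop:charac} and
Corollary~\ref{cor:small}, it remains to certify that $\mu$ is self-enforcing.

For each edge $(x,x')$, we guess the distinct states $y_1=x',y_2,\dots,y_l$ of a
punishment, in order of first occurrence, and the positions $0=t_1<\dots<t_l$ of
these first occurrences. By Remark~\ref{rem:pun}, positions with $O(n)$ bits are
enough. For each player $j$, put $c_j=\min\{t_a\mid j\in I(y_a)\}$, with
$\min\emptyset=\infty$. We check the following conditions.
\begin{enumerate}
\item For each $a<l$, there is a path of length exactly $t_{a+1}-t_a$ from $y_a$
to $y_{a+1}$ whose states, except the last, are in $\{y_1,\dots,y_a\}$.
\item There is an infinite path from $y_l$ inside $\{y_1,\dots,y_l\}$.
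\item If $y_a$ is active with owner $j$, then $c_j-t_a\le\mu(y_a)$.
\item If $i$ owns $x$, then $1+c_i\ge\mu(x)$.
\end{enumerate}
The first condition is checked by repeated squaring of a Boolean adjacency
matrix, so all checks take polynomial time.

The first two conditions say that some play has exactly the guessed first
occurrences. Such a play has cost profile $c$. The remaining cost at an active
state is largest at its first occurrence, so the third condition says that the
play is $\mu$-consistent. The fourth says that it is a punishment.
\qed
\end{proof}

\section{Complements to Section~\ref{sec:hard}}

\subsection{Proof of Lemma~\ref{lem:wrap}}

\begin{proof}
Put $\ell=c+2\ge4$. Add a new initial vertex $v_0$ of Player~2, with three
branches made of new vertices.
\begin{itemize}
\item The first branch is a path of length $\ell+c$ to a sink in $F_2$. Its first
vertex after $v_0$ is a target of all players except Player~2. Let $\rho^\circ$
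be the play along this branch.
\item The second is a path of length $\ell$ to the initial vertex of $\HH$.
\item The third is an edge to a vertex of Player~1. From there, an edge leads to
a sink that is a target of Player~1 only, and a path of length $2$ leads to a
sink that is a target of everyone.
\end{itemize}
In $\rho^\circ$, Player~2 pays $\ell+c$ and everyone else pays $1$. For
Problem~1, take this profile as threshold. For Problem~2, take the thresholds $k$
and $k-1+\ell+c$.

We claim that, for each of the three problems, an SPE is a solution exactly when
its outcome is $\rho^\circ$. The play $\rho^\circ$ meets both thresholds. It is
Pareto optimal, being the only play in which Player~1 pays at most $1$. The other
plays are as follows.
\begin{itemize}
\item The play with profile $(3,\dots,3)$ is not an SPE outcome, since Player~1
can deviate and pay $2$.
\item The play with profile $(2,\infty,\dots,\infty)$ misses both thresholds and
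is dominated by $\rho^\circ$.
\item A play through $\HH$ costs every player at least $\ell$. It misses the
threshold of Problem~1 and is dominated by $(3,\dots,3)$. It misses the threshold
of Problem~2 because $k\ell>k-1+\ell+c$.
\end{itemize}
This proves the claim.

In an SPE, Player~1 takes the direct edge in the third branch, so that branch
costs Player~2 $\infty$. Hence $\rho^\circ$ is an SPE outcome if and only if some
SPE of $\HH$ makes the second branch cost Player~2 at least $\ell+c$, that is,
costs him at least $c$ in $\HH$. Every SPE with outcome $\rho^\circ$ induces such
an SPE of $\HH$. The latter is computed by the same machines, with different
initial states.
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:double}}

\begin{proof}
Let $j=3-i$. All plays from $e^i$ are $\lambda^*$-consistent, since they meet no
active state. All plays from $f^i$ are also $\lambda^*$-consistent. Indeed, their
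active states belong to Player~$j$, who can no longer reach his target, so these
states have label $\infty$ by~\eqref{eq:fix}. Using the self-loops, we get
$M_i(e^i)=M_i(f^i)=\infty$.

We proceed by induction on $t$. For $t=0$, both maxima equal $3$. Let $t\ge1$ and
$L=L_{t-1}\ge3$, and write $g,w,h$ for $g^i_t,w^i_t,h^i_t$.

By~\eqref{eq:fix} and the induction hypothesis, $\lambda^*(h)=1+L$. So the play
$hf^i\top_i^\omega$ is consistent, and $M_j(h)=\infty$. At $w$,
equation~\eqref{eq:fix} becomes $M_j(w)=1+M_j(w)$. So
$\lambda^*(w)=M_j(w)=\infty$. At $g$, it then gives
\[
\lambda^*(g)=M_j(g)=1+M_j(g^j_{t-1})=1+L\le L_t .
\]

Consider a consistent play from $g$. If it moves to $g^j_{t-1}$, it costs
Player~$i$ at most $1+L$, by induction. If it moves to $w$, it must reach $h$
within $L$ steps in order to meet the deadline of $g$. By the deadline of $h$, it
then costs Player~$i$ at most $L+(1+L)=L_t$. This bound is attained by the
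consistent play $g\,w^{L-1}\,h\,(e^i)^{L}\,\top_i^\omega$.
\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cong}}

\begin{proof}
We begin with three observations.
\begin{itemize}
\item From $\langle p,c\rangle$, the possible numbers of steps to $\top$ are the
positive integers congruent to $c$ modulo $3p$. So the finite costs of Player~2
on the plays starting with $u_rd_r$ are exactly the numbers $3z$, where $z\ge1$
satisfies $C_r$. No state is active from $d_r$ on.
\item We have $\lambda^*(b_r)=2$, since $M_1(o)=1\le M_1(u_r)$. So a
$\lambda^*$-consistent play from $b_r$ starts with $b_ro\top$ or with
$b_ru_rd_r$.
\item We have $\lambda^*(u_r)\le1+L_t<\infty$, by~\eqref{eq:fix} and
Lemma~\ref{lem:double}.
\end{itemize}

$(\Leftarrow)$ Let $z$ satisfy $S$. We may assume $z\le Q$. For each $r$, let
$\pi^r$ be a play starting with $u_rd_r$ that costs Player~2 exactly $3z$. Obtain
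$\mu$ from $\lambda^*$ by putting $\mu(u_r)=\max(\lambda^*(u_r),3z+2)$ for all
$r$.

We check that $\mu$ is self-enforcing. The old punishments remain valid for the
edges leaving a state whose label is unchanged. If the label of $u_r$ was raised
to $3z+2$, we use the following punishments.
\begin{itemize}
\item For the edge to $b_{r'}$, take $b_{r'}\pi^{r'}$. It is $\mu$-consistent and
costs Player~2 exactly $3z+1$.
\item For the edge to $d_r$, take a play that never leaves the cycle it enters.
\item For the edge to $g^2_t$, take a play attaining
$M_2(g^2_t)=L_t\ge3z+1$.
\end{itemize}
The play $u_1b_1\pi^1$ is $\mu$-consistent, so it is an SPE outcome. It costs
Player~2 $3z+2\ge4$.

$(\Rightarrow)$ Let $\sigma$ be an SPE in which Player~2 pays at least $4$. Let
$Y$ be the largest value of $\Cost_2$ over the outcomes of $\sigma$ after
histories ending in $\{u_1,\dots,u_m\}$. These outcomes are
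$\lambda^*$-consistent, so $Y$ exists and $4\le Y\le1+L_t$. Let $h$ be a history
attaining $Y$.

Fix $r$. Player~2 does not gain by moving to $b_r$ after $h$. So the outcome
after $hb_r$ costs him at least $Y-1\ge3$. It cannot start with $b_ro\top$, so it
starts with $b_ru_rd_r$. Its suffix from $u_r$ costs him at least $Y-2$, and at
most $Y$ by maximality. This cost is therefore $3z_r$ for some $z_r$ that
satisfies $C_r$. The interval $[Y-2,Y]$ contains only one multiple of $3$. So all
the $z_r$ are equal to one integer $z$, which satisfies $S$.

Finally, the outcome after $hb_1$ spends exactly $3z-2$ consecutive positions on
the vertices $\langle p,c\rangle$, all owned by Player~1. If his strategy is
computed by a machine, the pairs (vertex, memory state) at these positions are
distinct, since otherwise the play would never exit. So the machine has at least
$(3z-2)/n\ge z_0/n$ states.
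\qed
\end{proof}

\section{Complements to Section~\ref{sec:results}}

For the lower bounds with a fixed $k>2$, we first add to $\HH_S$ players with no
vertex and an empty target set, which does not change its SPEs. We then apply
Lemma~\ref{lem:wrap} with $c=4$.

\subsection{Proof of Theorem~\ref{thm:time}}

\begin{proof}
The upper bounds are Propositions~\ref{prop:det} and~\ref{prop:np}.

For the lower bounds, let $\varphi$ be a 3-CNF formula with at most $\nu$
variables and at most $\nu$ clauses, all nonempty, where $\nu\ge2$. Split the
variables into $q=O(\nu/\log\nu)$ blocks of size at most
$b=\lceil\frac12\log_2\nu\rceil$. Assign to the blocks the $q$ smallest primes
that are at least $2^b$. They are among the first $q+2^b=O(\nu/\log\nu)$ primes,
so each of them is $O(\nu)$.

If $p$ is the prime of a block, a residue $a\in\{0,\dots,p-1\}$ defines a
valuation of that block through its lowest binary digits. Every valuation of the
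block arises in this way. For the $r$-th clause, let $C_r$ be the set of pairs
$(p,a)$ whose valuation makes a literal of this clause true. By the Chinese
remainder theorem, the resulting system $S$ is satisfiable if and only if
$\varphi$ is.

Proposition~\ref{prop:cong} and Lemma~\ref{lem:wrap} turn $S$ into an equivalent
instance of each of the three problems, in polynomial time. This proves
NP-hardness. The instance has $n=O(\nu^2/\log\nu)$ vertices, so $\sq=O(\nu)$. An
algorithm running in time $2^{o(\sq)}$ would thus decide the satisfiability of
$\varphi$ in time $2^{o(\nu)}$, which contradicts ETH.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:memory}}

\begin{proof}
\emph{Upper bounds.} By Corollary~\ref{cor:small} and
Proposition~\ref{prop:charac}, a positive instance has a solution with memory
$O(Nn(B+n^2))$. As $N\le n2^{\min(k,n)}$, this is $2^{O(n)}$ in general and
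$2^{O(\sq)}$ for fixed $k$.

\smallskip
\emph{Lower bound for fixed $k$.} Let $S$ consist of all primes $p\le x$, with
one set $\{(p,0)\}$ for each of them. The least positive integer satisfying $S$
is the product $Q$ of these primes. By Chebyshev's estimates, $Q=2^{\Omega(x)}$
and the primes sum to $O(x^2/\log x)$. By Proposition~\ref{prop:cong} and
Lemma~\ref{lem:wrap}, we get positive instances with $O(x^2/\log x)$ vertices in
which every solution needs memory $2^{\Omega(x)}$. Take $x=\varepsilon\sq$ for a
small enough constant $\varepsilon>0$.

\smallskip
\emph{Lower bound for unrestricted $k$.} A \emph{selector} for a list of Boolean
variables is a chain with one choice vertex per variable. Each choice vertex has
two successors, one for each literal of its variable. Both lead to the next
choice vertex or, for the last variable, to the vertex that follows the selector.

Take $m$ variables. The game $\HH$ has Players 1 and 2 and one player per
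literal. It starts with a selector of Player~2, followed by a selector of
Player~1. Then comes a path with one vertex for each literal player, which ends
in a sink $\bot$. Each of these $2m$ vertices also has an edge to a sink $\top$.
We put $F_1=\emptyset$ and $F_2=\{\top\}$. The targets of a literal player are
$\top$ and the two vertices of his literal. A finite cost of Player~2 is at most
$6m$, so he pays at least $c=6m+1$ exactly when the play ends in $\bot$.

Let Player~1 always choose the valuation opposite to that of Player~2. Let a
literal player move to $\top$ exactly when he has not yet visited his target.
Player~1 is indifferent, the literal players act optimally, and every choice of
Player~2 leads to $\bot$. So this gives an SPE in which Player~2 pays $\infty$.

Conversely, consider any SPE in which Player~2 pays $\infty$. After each
valuation that he may choose, the outcome ends in $\bot$, since he would
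otherwise deviate. Along such a play, every literal player visits his target in
one of the selectors, since he would otherwise move to $\top$. So Player~1
answers every valuation by the opposite one. His answer is determined by his
memory state on entering his selector, so he needs at least $2^m$ states.

Lemma~\ref{lem:wrap} gives positive instances with $O(m)$ vertices and $2m+2$
players in which every solution needs memory at least $2^m$.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:passive}}

\begin{proof}
\emph{Upper bounds.} Let $\G'$ be obtained from $\G$ by removing the players who
own no vertex. The two games have the same SPEs. By the first item of
Corollary~\ref{cor:small}, applied to $\G$, it is enough to guess a short lasso.
It is also a short lasso for $\G'$, which has at most $\kappa$ players. So we can
certify that it is an SPE outcome as in the proof of Proposition~\ref{prop:np},
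applied to $\G'$.

The requirements of Problems 1 and 2 are checked directly on the lasso. Pareto
optimality is a coNP test, because a dominating play can be taken to be a short
lasso by Lemma~\ref{lem:lasso}. For NEs, Problem~3 belongs to $\Sigma_2^P$
by~\cite[Theorem~5]{relevant}.

\smallskip
\emph{Lower bounds.} Problems 1 and 2 are NP-hard by Theorem~\ref{thm:time}. For
Problem~3, let $\varphi(a,b)$ be a CNF formula with at least one clause, over two
lists of variables $a$ and $b$. Deciding
$\exists a\,\forall b\,\neg\varphi(a,b)$ is $\Sigma_2^P$-complete~\cite{ph}.

The game has Players 1 and 2, one player for each literal over $a$, and one
player for each clause. The initial vertex has two successors, $\alpha$ and
$\beta$. From $\alpha$, a selector for $(a,b)$ leads to a sink $t_\alpha$. From
$\beta$, a second selector for $(a,b)$ leads to a sink $t_\beta$, and an edge
leads to a sink $t$. Player~2 owns $\beta$, and Player~1 owns all other vertices.
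The sinks $t_\alpha$ and $t_\beta$ are reached after the same number $L>2$ of
steps.

We put $F_1=\{t_\alpha,t_\beta\}$ and $F_2=\{t_\alpha,t_\beta,t\}$. The targets
of a literal player are the two vertices of his literal. The targets of a clause
player are $t_\alpha$ and the vertices of the second selector whose literal
occurs in his clause.

No NE outcome ends in $t_\beta$, as Player~2 would move to $t$. None ends in $t$,
as Player~1 would move to $\alpha$. Every play through $\alpha$ is an SPE
outcome: Player~2 moves to $t$ at $\beta$, and Player~1 is indifferent inside the
selectors. So, for NEs and for SPEs, the outcomes are exactly the plays through
$\alpha$.

Fix such a play, with valuation $a$. It costs $L$ to Players 1 and 2 and to all
clause players. A play that dominates it must avoid $t$, because of Player~1, and
must choose the same valuation $a$, because of the literal players. If that play
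goes through $\alpha$, it has the same profile, so it does not dominate. If it
goes through $\beta$ with valuation $(a,b)$, only the costs of the clause players
differ. They are less than $L$ for the satisfied clauses and infinite for the
others. Hence the fixed play is dominated if and only if $\varphi(a,b)$ holds for
some $b$. The instance is therefore positive if and only if
$\exists a\,\forall b\,\neg\varphi(a,b)$.
\qed
\end{proof}

\end{document}
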